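# Limits of the Orthogonal Polynomial Bounds on Information Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harremoës and Vignat bounded the information divergence from a Gamma distribution below by half the square of a negative Laguerre moment. We prove that this bound holds for at least one shape parameter if and only if the degree $n$ is at most 4. For a fixed shape we determine, up to powers of $n$, the best constant and the length of the interval on which the bound holds locally. This length is $\exp(-2n+O(n^{1/3}))$. For every log-concave reference density and every $n\ge2$, the best constant is at most an absolute multiple of $\ln n/n$, and the uniform distribution attains this order. In even degrees we determine the best constant for each log-concave density up to logarithmic factors.

## I. Introduction and notations

In 2011, P. Harremoës and C. Vignat [1] studied the inequality
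$$D(X\Vert Q)\ge\tfrac12\,\mathrm E[p_n(X)]^2\qquad\text{whenever }\mathrm E[p_n(X)]\le0,\tag{1}$$
where $p_n$ is the orthonormal polynomial of $Q$ of degree $n$ with positive leading coefficient. For the Gamma distribution $\Gamma_a$ of shape $a$ they obtained (1) in degree 1, and in degree 2 when $a\ge7.5$ or $2a$ is an integer. In every degree they proved it for moments in an unspecified interval $[-\varepsilon,0]$. They also gave a numerical counterexample with $n=3$ and $a=1/2$.

The Gaussian case of degree 4 goes back to [2]. Harremoës, O. Johnson and I. Kontoyiannis [3] proved (1) for Poisson distributions in degree 2 and conjectured it for them in all degrees. Binomial distributions are treated in [4], and [5] reviews these results, which are either local or confined to small degrees. The recent bounds in [6] allow moments of either sign but involve higher moments as well.

In this paper we ask how far (1) extends in the degree. Let $c_n(Q)$ be the largest $c$ for which (1) holds with $c/2$ in place of $1/2$. Let $\varepsilon_n(Q)$ be the supremum of those $\varepsilon$ for which (1) holds when $\mathrm E[p_n(X)]\in[-\varepsilon,0]$. We prove the following.

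* Some Gamma distribution satisfies (1) in degree $n\ge1$ if and only if $n\le4$ (Theorem 8).
* For fixed $a$ and $n\to\infty$, we have $\varepsilon_n(\Gamma_a)=n^{O(1)}e^{-z/2}$ and $c_n(\Gamma_a)=n^{O(1)}e^{-z}$, where $z$ is the largest zero of $p_n$ (Theorem 10).
* For a log-concave density and even $n$, the values of the density at the extreme zeros of $p_n$, relative to its maximum, determine $c_n(Q)$ up to logarithmic factors (Theorem 15).
* The supremum of $c_n(Q)$ over all log-concave densities has order $\ln n/n$ (Corollary 16). So beyond one universal degree, (1) fails for all of them. In contrast, some log-convex densities satisfy (1) in every degree (Example 17).

We do not determine which shapes satisfy (1) in degrees 2, 3 and 4.

The density of $\Gamma_a$ is $x^{a-1}e^{-x}/\Gamma(a)$ on $x>0$, so our $a$ is $\alpha+1$ in [1]. We write $(a)_n=a(a+1)\cdots(a+n-1)$. The standard Gaussian distribution is $\Phi$, its density is $\varphi$, and its monic orthogonal polynomials are $He_n$. When $X$ and $Q$ are clear, we put $D=D(X\Vert Q)$ and $\mu=\mathrm E[p_n(X)]$.

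## II. Partition function calculations

Put $Z(t)=\mathrm E_Q[e^{-tp_n}]$ for $t\ge0$. The first lemma is standard.

**Lemma 1.**

1. If $Z(t)\le e^{t^2/(2c)}$ for $0\le t\le t_0$, then $D\ge c\mu^2/2$ whenever $-t_0/c\le\mu\le0$.
2. If some $X$ has $\mu<0$, then $c_n(Q)\le2D/\mu^2$. If moreover $2D<\mu^2$, then $\varepsilon_n(Q)\le2D/|\mu|$.

*Proof.* For the first part, take $t=-c\mu$ in the variational inequality $D\ge-t\mu-\ln Z(t)$. The bound on $c_n(Q)$ holds by definition. Mixing the distribution of $X$ with $Q$, with weights $s$ and $1-s$, gives moment $s\mu$ and divergence at most $sD$. This violates (1) when $2D/\mu^2<s\le1$. ∎

The next lemma combines two known inequalities.

**Lemma 2.** If $p_n\ge-m$ on the support of $Q$, where $m>1$, then
$$c_n(Q)\ge\frac{4\ln m}{m^2-m^{-2}}.$$
If $p_n\ge-1$ on the support, then (1) holds.

*Proof.* Put $q=1/(1+m^2)$ and $s=t(m+1/m)$. The Bennett–Hoeffding bound [7, Lemma 2] and the Kearns–Saul inequality [8], [9] give, in turn,
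$$Z(t)\le qe^{s(1-q)}+(1-q)e^{-sq}\le\exp\frac{(1-2q)s^2}{4\ln((1-q)/q)}.$$
The exponent equals $t^2(m^2-m^{-2})/(8\ln m)$, so Lemma 1 applies. For the last claim let $m\downarrow1$. ∎

A deeper minimum can be offset by a heavy upper tail.

**Lemma 3.** Let $0<m\le\sqrt5$ and $\theta=3/(2m^2)$. Then (1) holds if $p_n\ge-m$ on the support of $Q$ and
$$\mathrm E_Q[p_n^2;\,p_n<0]\le\theta\le\mathrm E_Q[p_n^2;\,p_n\ge m].$$

*Proof.* The function $\psi(s)=(e^s-1-s)/s^2$ is increasing, with $\psi(0)=1/2$. Hence
$$\begin{aligned}Z(t)&=1+t^2\,\mathrm E_Q[p_n^2\,\psi(-tp_n)]\le1+\frac{t^2}2+\theta t^2\big(\psi(tm)+\psi(-tm)-1\big)\\&=1+\frac{t^2}2+\sum_{k\ge2}\frac{3m^{2k-4}t^{2k}}{(2k)!}.\end{aligned}$$
Since $3\cdot5^{k-2}\le(2k-1)!!$, this is at most $e^{t^2/2}$. ∎

## III. Laguerre polynomials of degree 3 and 4

For $Q=\Gamma_a$ we have $p_n=P_n/\sqrt{n!\,(a)_n}$, where
$$P_n(x)=\sum_{k=0}^n(-1)^{n-k}\binom nk\frac{(a)_n}{(a)_k}x^k.\tag{2}$$
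With $b=a+n-1$, this is $n!$ times the coefficient of $t^n$ in $e^{xt}(1-t)^b$. Putting $\eta=b^{-1/2}$, we obtain
$$\eta^nP_n(b+v\sqrt b)=n!\,[s^n]\exp\Big(vs-\frac{s^2}2-\frac{\eta s^3}3-\frac{\eta^2s^4}4-\cdots\Big).\tag{3}$$

**Proposition 4.** Inequality (1) holds for $\Gamma_2$ in degree 3.

*Proof.* Here $p_3(x)=x(x-6)^2/12-2\ge-2$ for $x\geq0$. This polynomial exceeds 2 on $[9,\infty)$. It is positive on $[1,3]$, being concave there and positive at both ends. Differentiation verifies that
$$\int_x^\infty p_3^2\,d\Gamma_2=\frac{R(x)e^{-x}}{144},$$
where
$$R(x)=x^7-17x^6+114x^5-342x^4+504x^3-216x^2+144x+144.$$
We have $R(1)=332$, $R(3)=2034$ and $R(9)=587556$. Thus $[1,3]$ contributes more than $0.14$ to $\mathrm E_Q[p_3^2]=1$, and $[9,\infty)$ contributes more than $0.5$. The set $\{p_3<0\}$ therefore contributes less than $0.36$. Lemma 3 applies with $m=2$ and $\theta=3/8$. ∎

**Example 5.** If $\mathrm E[X]=2$, $\mathrm E[X^2]=6$ and $\mathrm E[X^3]\le24$, then
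$$D(X\Vert\Gamma_2)\ge\frac{(24-\mathrm E[X^3])^2}{288}.$$

**Proposition 6.** Inequality (1) holds for $\Gamma_a$ in degree 4 for all sufficiently large $a$.

*Proof.* The polynomial $H=He_4/\sqrt{24}$ has minimum $-\sqrt{3/2}$, and $H(v)>\sqrt3$ for $|v|\ge3$. Repeated integration by parts gives
$$\int_{|v|\ge3}H^2\varphi\,dv>2\varphi(3)\sum_{k=1}^4\frac{He_k(3)He_{k-1}(3)}{k!}=123\,\varphi(3)>0.54.$$
By (3), the coefficients of $p_4(b+v\sqrt b)$ tend to those of $H(v)$ as $a\to\infty$. Under $\Gamma_a$, the distribution of $(x-b)/\sqrt b$ tends to $\Phi$. For large $a$ we thus have $p_4\ge-\sqrt3$ and, by Fatou's lemma, $\mathrm E_Q[p_4^2;\,p_4>\sqrt3]>1/2$. Lemma 3 applies with $m=\sqrt3$ and $\theta=1/2$. ∎

## IV. Counterexamples for Gamma distributions

### A. A distribution near the largest zero

Let $w$ be the density of $\Gamma_a$. For $x>a$ put
$$I(x)=x-a-a\ln\frac xa=\int_a^x\frac{t-a}t\,dt.$$
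The integral shows that
$$\frac{(x-a)^2}{2x}\le I(x)\le\min\Big\{\frac{(x-a)^2}x,\ \frac{(x-a)^2}{2a}\Big\}.\tag{4}$$
From $1+v+v^2/2\le e^v$ with $v=h/\sqrt a>0$ we get
$$I(a+h\sqrt a+h^2/2)\ge h^2/2,\qquad\text{and hence}\qquad x-a\le\sqrt{2aI(x)}+I(x).\tag{5}$$
For $a\ge1$, Stirling's bound $\Gamma(a)\le a^{a-1/2}e^{1-a}$ gives
$$-\ln w(x)\le I(x)+1+\ln(x/\sqrt a).\tag{6}$$

Let $n\ge2$. Let $x_1<\dots<x_n=z$ be the zeros of $p_n$, and let $\lambda$ be the Gauss quadrature weight of $\Gamma_a$ at $z$. The formula [10, (15.3.5)] and the equation $xp_n''+(a-x)p_n'+np_n=0$ give
$$\lambda=\frac1{z\,p_n'(z)^2},\qquad S:=\sum_{j<n}\frac1{z-x_j}=\frac{p_n''(z)}{2p_n'(z)}=\frac{z-a}{2z}.$$
We write $I$ for $I(z)$.

**Lemma 7.** Let $T$ be uniform on $[0.4,0.6]$ and let $X=z-T/S$. Then $\mu<0$ and
$$\mu^2\ge\frac{0.24\,z}{\lambda(z-a)^2}\ge\frac{0.12\,e^I}I.\tag{7}$$
If $a\le1$ or $I\ge1.2$, then
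$$D\le\ln(5S)-\ln w(z).\tag{8}$$
If $a\ge1$ and $I\ge7.3$, then $X$ violates (1).

*Proof.* The numbers $1/(S(z-x_j))$, $j<n$, are positive and sum to 1. Therefore $X>x_{n-1}$ and
$$-p_n(X)=\frac{p_n'(z)\,T}S\prod_{j<n}\Big(1-\frac T{S(z-x_j)}\Big)\ge\frac{p_n'(z)}S\,T(1-T).$$
Since $4\,\mathrm E[T(1-T)]^2=4(37/150)^2>0.24$, the first inequality in (7) follows.

Gauss quadrature underestimates the integral of a function whose derivative of order $2n$ is nonnegative. Hence $\lambda e^{sz}\le(1-s)^{-a}$ for $0<s<1$. The choice $s=1-a/z$ gives $\lambda\le e^{-I}$, and (4) completes the proof of (7).

The density of $X$ equals $5S$ on its range, so (8) holds if $w$ decreases on $[z-0.6/S,z]$. This is clear for $a\le1$. If $I\ge1.2$, then (4) gives $0.6/S\le z-a$, which also suffices.

For $a\ge1$ and $I\ge7.3$, the bounds (5), (6) and (8) give
$$2D\le2\Big(I+1+\ln2.5+\ln\frac{z-a}{\sqrt a}\Big)\le2\big(I+1.92+\ln(I+\sqrt{2I})\big).$$
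At $I=7.3$ the right side is less than $23.3$, while $0.12\,e^I/I>24.3$. After division by $I$, the former expression decreases and the latter increases for $I\ge7.3$. So $2D<\mu^2$. ∎

### B. Degree five and higher

**Theorem 8.** Let $n\ge1$. There is a shape $a>0$ for which $\Gamma_a$ satisfies (1) in degree $n$ if and only if $n\le4$.

*Proof.* Degrees 1 and 2 are covered by [1], or by Lemma 2 with $a=1$. Degrees 3 and 4 are covered by Propositions 4 and 6.

Let $n\ge5$. The zero $z$ is the largest eigenvalue of the symmetric tridiagonal matrix with diagonal entries $a+2k$, $0\le k<n$, and off-diagonal entries $\sqrt{k(a+k-1)}$, $1\le k<n$. In particular $z-a$ increases with both $n$ and $a$. We give a counterexample in each of five cases.

*1) $a\le1$.* The $2\times2$ block with $k=3,4$ shows that $z\ge7+\sqrt{12}>10$. The quadrature is exact for $x^9$, so $\lambda z^9\le(a)_9\le9!\,a$. Using Lemma 7 and $\Gamma(a)\le1/a$, we get
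$$\mu^2\ge\frac{0.24\,z^8}{9!\,a}>\frac{6z}a,\qquad 2D\le2\Big(\ln2.5+z+\ln z+\ln\frac1a\Big)\le\frac{3z}a.$$

*2) $1\le a\le3$.* For $a=1$, formula (2) gives $P_5(12.5)<-920$. For $a=2$ it gives $P_5(14.2)<-548$. Hence $z-a>11.5$ for $a\ge1$, and $z-a>12.2$ for $a\ge2$. Now $I$ increases with $z-a$, and it decreases with $a$ when $z-a$ is fixed. Therefore
$$I\ge11.5-2\ln\frac{13.5}2>7.6\quad(1\le a\le2),\qquad I\ge12.2-3\ln\frac{15.2}3>7.3\quad(2\le a\le3).$$
Lemma 7 applies.

*3) $a\ge3$ and $n\ge8$.* The largest zero $h$ of $He_8$ exceeds 4, because $He_8(4)=-2007$. It is the largest eigenvalue of the $8\times8$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt k$. For the nonnegative unit eigenvector $(v_0,\dots,v_7)$ we have
$$h=2\sum_k\sqrt k\,v_{k-1}v_k\le2\Big(\sum_kkv_k^2\Big)^{1/2}.$$
Testing the Laguerre matrix with this vector gives $z\ge a+h\sqrt a+h^2/2$. By (5) we have $I>8$, and Lemma 7 applies.

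*4) $a\ge3$ and $n\in\{5,7\}$.* Let $X=G/25$ with $G\sim\Gamma_a$. Then
$$2D=2a(\ln25-0.96)<4.52\,a.$$
By (2), $\mu=-0.96^n\sqrt{(a)_n/n!}$. So $\mu^2/a$ is at least $7\cdot0.96^{10}>4.65$ for $n=5$, and at least $12\cdot0.96^{14}>6$ for $n=7$.

*5) $a\ge3$ and $n=6$.* Here $b=a+5$, and (3) reads
$$\eta^6P_6(b+v\sqrt b)=He_6(v)-40\eta\,He_3(v)-\eta^2\big(90He_2(v)-40\big)-144\eta^3v-120\eta^4.$$
Let $X=b+T\sqrt b$ with $T$ uniform on $[2.7,3]$. The last three terms are negative on this interval. Moreover
$$\mathrm E[He_6(T)]=\frac{He_7(3)-He_7(2.7)}{2.1}<-100.9,\qquad\mathrm E[He_3(T)]\ge He_3(2.85)>14.$$
Put $\rho=1+5\eta$. Since $(a)_6\le b^6$, we obtain $\mu<0$ and
$$\mu^2\ge100.9^2\rho^2/720>14.1\rho^2.$$
From $a\ge3$ we have $b/a\le\rho$ and $(3+5\eta)^2\le9\rho$. At $x=b+3\sqrt b$ this gives $I(x)\le4.5\rho^2$ by (4), and $x/\sqrt{ab}\le\rho^{3/2}$. As $w$ decreases on the range of $X$, the bound (6) yields
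$$D\le-\ln0.3+1+4.5\rho^2+1.5\ln\rho\le6.71\rho^2.$$
Thus $2D<\mu^2$. ∎

The map $x\mapsto x^2/2$ sends $\Phi$ to $\Gamma_{1/2}$ and identifies their orthonormal polynomials of degrees $2n$ and $n$. It does not increase divergence, and it preserves the divergence of symmetric distributions. Hence $c_{2n}(\Phi)=c_n(\Gamma_{1/2})$ and $\varepsilon_{2n}(\Phi)=\varepsilon_n(\Gamma_{1/2})$.

**Corollary 9.** The Gaussian distribution satisfies (1) in degree $n\geq 1$ exactly when $n\in\{1,2,4\}$.

*Proof.* These three degrees are covered by [1]. Odd degrees $n\ge3$ fail for large negative translates of $\Phi$. Even degrees $n\ge10$ fail by Theorem 8. In degree 6, where failure was found numerically in [1], the variable $T$ of case 5 has $2D<13.3$ and $\mu^2>14.1$.

For degree 8, apply Lemma 7 to $\Gamma_{1/2}$ in degree 4. Here $z=h^2/2>8$ and $\lambda z^7\le(1/2)_7<1056$. This gives $\mu^2>7z$ and $2D<3z$. ∎

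### C. The range of the local inequality

The next theorem quantifies the local result of [1].

**Theorem 10.** Fix $a>0$, and let $z$ be the largest zero of $p_n$. As $n\to\infty$,
$$\ln\varepsilon_n(\Gamma_a)=-\frac z2+O(\ln n),\qquad\ln c_n(\Gamma_a)=-z+O(\ln n).$$
In particular $\varepsilon_n(\Gamma_a)=\exp(-2n+O(n^{1/3}))$.

*Proof.* We use three classical facts about $L_n^{a-1}=(-1)^nP_n/n!$.

* The difference $4n-z$ is asymptotic to a positive multiple of $n^{1/3}$ [10, §6.32 and §8.9].
* For $x\ge0$ we have $|L_n^{a-1}(x)|\le\max\{2,(a)_n/n!\}\,e^{x/2}$ [11, 22.14.13–14].
* Uniformly on $J=[4n,4n+1]$, the function $(-1)^nn^{1/3}e^{-x/2}L_n^{a-1}(x)$ tends to a positive constant [10, Theorem 8.22.8].

The variable in Lemma 7 has $\mu^2\ge n^{O(1)}e^z$ and $D=O(n)$. Lemma 1 then gives both upper bounds.

Put $m=-\min_{x\ge0}p_n(x)$. Then $m\ge|\mu|$, and the minimum is attained in $[0,z]$. The second fact therefore gives $m=n^{O(1)}e^{z/2}$. Lemma 2 yields the lower bound on $c_n(\Gamma_a)$.

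By the third fact, $p_n=n^{O(1)}e^{2n}$ on $J$, and $A:=\mathrm E_Q[p_n^2;J]=n^{O(1)}$. Also $A\le1$. The first fact now shows that $p_n\ge8m/A$ on $J$ for large $n$.

Let $r(s)=e^{-s}-1+s-s^2/2$. Then $r(s)\le|s|^3$ on $[-1,0]$, and $r(s)\le-\min\{s^2,s^3\}/8$ for $s\ge0$. For $0<t\le A/(8m)$ it follows that
$$Z(t)-1-\frac{t^2}2=\mathrm E_Q[r(tp_n)]\le t^3\Big(m-\frac18\,\mathrm E_Q\big[p_n^2\min\{p_n,1/t\};J\big]\Big)\le0.$$
Lemma 1 gives $\varepsilon_n(\Gamma_a)\ge A/(8m)$. ∎

## V. General results for log-concave distributions

In this section $Q$ has a log-concave density $w$, taken upper semicontinuous, and $n\ge2$. We write $p=p_n$, with zeros $x_1<\dots<x_n$, and define
$$u=\ln\frac{\max w}{\min\{w(x_1),w(x_n)\}},\qquad N=ne^u.\tag{9}$$
The symbol $\lesssim$ denotes inequality up to an absolute constant. Sharp estimates of $p^2w$ for regular classes of exponential weights are due to Levin and Lubinsky [12]. We need constants that do not depend on $w$, so we prove the required estimates directly.

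### A. Behaviour near a zero

After an increasing affine change of variable we may assume that $w=e^{-V}$ with $V\ge V(0)=0$. The length $L(s)$ of the interval $\{V\le s\}$ is concave and nondecreasing, and $\int_0^\infty L(s)e^{-s}ds=1$. Jensen's inequality gives $L(1)\ge1$. Together with $L(t)\ge L(s)\min\{t/s,1\}$, these facts imply
$$\min\{s,1\}\le L(s)\le1+s.\tag{10}$$
In particular $|x_j|\le1+u$ for all $j$.

Write $-dw=\sigma_+-\sigma_-$, where $\sigma_+([x,\infty))=w(x)$ for $x\ge0$ and $\sigma_-((-\infty,x])=w(x)$ for $x\le0$. These are probability measures on the two half-lines. In the interior of the support, $\sigma=\sigma_++\sigma_-$ has density $|V'|w$. For every polynomial $q$,
$$\int q'w\,dx=\int q\,d(\sigma_+-\sigma_-).\tag{11}$$
The choices $q=p^2$ and $q=xp^2$ give two standard identities, the first of which defines $F$:
$$\int p^2d\sigma_+=\int p^2d\sigma_-=:F,\qquad\int|x|\,p^2d\sigma=2n+1.\tag{12}$$

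The following property of centred log-concave functions is well known.

**Lemma 11.** Let $f$ be log-concave with $0<\int f<\infty$ and $\int yf(y)\,dy=0$. There is $d>0$ such that $f(y)\ge f(0)/e$ for $|y|<d$, and $f(y)\le f(0)e^{5-|y|/(4d)}$ for all $y$.

*Proof.* The origin is interior to the support, so we may take $f(0)=1$. Let $-d'$ and $d$ be the endpoints of $\{f\ge1/e\}$. By symmetry we may assume $d\le d'$. Concavity of $\ln f$ gives $f(y)\le e^{|y|/d}$ everywhere. It also gives $f(y)\le e^{-y/d}$ for $y>d$, and $f(y)\le e^{-|y|/d'}$ for $y<-d'$. Hence
$$\frac{d'^2}{2e}\le\int_{-\infty}^0|y|f\,dy=\int_0^\infty yf\,dy\le\Big(1+\frac2e\Big)d^2.$$
So $d'\le4d$, and the claim follows. ∎

Fix a zero $z=x_j$, and put
$$\ell(y)=\frac{p(z+y)}y,\qquad g(y)=\ell(y)^2w(z+y).$$
Let $\Delta_-$ and $\Delta_+$ be the distances from $z$ to the neighbouring zeros on the left and right, taken infinite if there is no such zero. Put $U=(-\Delta_-,\Delta_+)$.

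**Lemma 12.** There is $\delta>0$ with $[-\delta,\delta]\subset U$ such that
$$g(y)\ge e^{-2}g(0)\quad(|y|\le\delta),\qquad g(y)\lesssim g(0)\,e^{-|y|/(16\delta)}\quad(y\in U).$$

*Proof.* Put $r_-(y)=1+y/\Delta_-$ and $r_+(y)=1-y/\Delta_+$. The polynomials $\ell/r_\pm$ have degree less than $n$, so orthogonality gives $\int_{\mathbb R}yg/r_\pm\,dy=0$. Outside the closure of $U$ we have $y/r_-\ge0$ and $y/r_+\le0$. Therefore
$$\int_U\frac{yg}{r_-}\,dy\le0\le\int_U\frac{yg}{r_+}\,dy.$$
By continuity there is $\theta\in[0,1]$ for which $f=g\,r_-^{-\theta}r_+^{\theta-1}\mathbf 1_U$ satisfies $\int yf\,dy=0$. This function is log-concave, because $\ell^2$ is $r_-^2r_+^2$ times a product of squared linear factors without zeros in $U$.

Take $d$ from Lemma 11. Since $f$ vanishes outside $U$, we have $d\le\Delta_\pm$. Put $\delta=d/2$. The two claims follow from $r_\pm\ge1/2$ on $[-\delta,\delta]$ and $r_\pm\le1+|y|/d$ on $U$. ∎

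We put $M_j=g(0)\delta^2$. By Lemma 12,
$$p^2w\lesssim M_j\ \text{ on }z+U,\qquad\int_U|y|^kg\,dy\lesssim M_j\delta^{k-1}\quad(0\le k\le3).\tag{13}$$

### B. The size of the oscillations

**Lemma 13.** We have $M_j\lesssim F$ for every $j$, and $p^2w\lesssim n$ on $\mathbb R$.

*Proof.* Apply (11) to $q=p^2/(x-z)$. In the variable $y=x-z$ we have $q'=\ell^2+2p\ell'$. Orthogonality then gives
$$\frac{M_j}\delta\lesssim\int g\,dy\le\int\frac{p^2}{|x-z|}\,d\sigma\le\frac{4F}\delta+\int_{|y|\le\delta/2}|y|\,g(y)\,|V'(z+y)|\,dy.$$
Let $\Lambda$ be the essential supremum of $|V'(z+y)|$ on $|y|\le\delta/2$. The last integral is $\lesssim\Lambda M_j$. Since $V'$ is monotone, $|V'(z+y)|\ge\Lambda$ on one of the intervals $\delta/2<\pm y<\delta$. That interval shows that $F\gtrsim\Lambda M_j\delta$. Hence $M_j\lesssim F$.

The intervals $z+U$ cover $\mathbb R$, so $p^2w\le KF$ with an absolute constant $K\ge1$. Put $s=1/(2K)$. By (10), $V\le s$ at one of the points $\pm s/2$, say at $s/2$. Then
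$$\int_{[0,s/2)}p^2d\sigma_+=\int_0^{s/2}p^2wV'\,dx\le KFs=F/2.$$
Now (12) gives $2n+1\ge sF/4$, so $F\lesssim n$. ∎

**Lemma 14.** Let $z=x_j$ with $j\in\{1,n\}$, and put $S=\sum_{i\ne j}|z-x_i|^{-1}$. Then
$$S\delta\le1+\frac u2,\qquad\delta\gtrsim n^{-2},\qquad M_j\gtrsim\frac n{(1+u)^3}.$$

*Proof.* By reflection it suffices to treat $j=n$. Then $\ell$ is positive, increasing and log-concave on $U$, with $\ell'(0)=S\ell(0)$. Hence
$$e^{-2-u}\ell(0)^2\le g(-\delta)\le\ell(0)^2e^{-2S\delta}w(z-\delta).$$
This proves the first claim. It also gives $V(z-\delta)\le u+2$, so $\delta\le u+3$ by (10).

Orthogonality gives $\int yg\,dy=0$. By (13),
$$\int_{\mathbb R}|y|g\,dy=2\int_0^\infty yg\,dy\lesssim M_n.\tag{14}$$
Splitting at $|y|=\delta$, we deduce that $\int_{\mathbb R}g\,dy\lesssim g(0)\delta$.

The interval $B=\{y:V(z+y)\le V(z)+1\}$ contains 0 and has length at least 1. Expanding $\ell$ in the Legendre polynomials of $B$ gives $\ell(0)^2\le n^2\int_B\ell^2dy$. Thus
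$$g(0)\le en^2\int g\,dy\lesssim n^2g(0)\delta,$$
which is the second claim.

For the third claim put $z_+=\max\{z,0\}$. For $0<x<z$, convexity gives $V'(x)\le u/(z-x)$. By (14),
$$\int_{[0,z_+)}p^2d\sigma_+\lesssim uM_n.$$
For $y=x-z>0$ we have $0\le(p^2)'w\le2(y+Sy^2)g$. Integration by parts and (13) therefore give
$$\begin{aligned}\int_{[z_+,\infty)}p^2d\sigma_+&\le p(z_+)^2w(z_+)+\int_0^\infty2(y+Sy^2)g\,dy\lesssim(1+u)M_n,\\\int_{[z_+,\infty)}(x-z_+)p^2d\sigma_+&\le\int_0^\infty(3y^2+2Sy^3)g\,dy\lesssim(1+u)^2M_n.\end{aligned}$$
The first two of these three estimates show that $F\lesssim(1+u)M_n$. The third, together with $z_+\le1+u$ and $M_n\lesssim F$, shows that
$$\int x\,p^2d\sigma_+\lesssim(1+u)^2F.$$
The same argument at $x_1$ bounds $\int|x|\,p^2d\sigma_-$. By (12), $n\lesssim(1+u)^2F\lesssim(1+u)^3M_n$. ∎

### C. The best constant

**Theorem 15.** There is an absolute constant $C$ with the following property. Let $Q$ have a log-concave density, let $n\ge2$, and define $u$ and $N$ by (9). Then
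$$c_n(Q)\le C(1+u)^5\,\frac{\ln N}N.$$
If $n$ is even, then also
$$c_n(Q)\ge\frac1C\,\frac{\ln N}N.$$

*Proof.* For even $n$, the polynomial $p$ is negative only inside $[x_1,x_n]$, where $w\ge e^{-u}$. By Lemma 13, $p\ge-C'\sqrt N$ with an absolute constant $C'\ge1$. Lemma 2 gives the lower bound.

For the upper bound, let $z=x_j$ be an extreme zero with $V(z)=u$. Put $\gamma=\delta/(2+u)$, so that $S\gamma\le1/2$ by Lemma 14. For $|y|\le\gamma$,
$$\frac{\ell(y)}{\ell(0)}=\prod_{i\ne j}\Big(1+\frac y{z-x_i}\Big)\in\big[\tfrac12,2\big].$$
Hence $p$ is negative on one of the two intervals $\gamma/2\le\pm(x-z)\le\gamma$. Call this interval $J$. By Lemmas 12 and 14, on $J$ we have
$$p^2\ge\frac{\ell(0)^2\gamma^2}{16}=\frac{M_je^u}{16(2+u)^2}\gtrsim\frac N{(1+u)^5},\qquad w=\frac g{\ell^2}\gtrsim e^{-u}.$$
So $Q(J)\gtrsim\gamma e^{-u}\gtrsim N^{-2}$. If $X$ has distribution $Q$ conditioned on $J$, then
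$$\mu<0,\qquad\mu^2\gtrsim\frac N{(1+u)^5},\qquad D=-\ln Q(J)\lesssim\ln N.\tag{15}$$
Lemma 1 completes the proof. ∎

**Corollary 16.** There are absolute constants $C$ and $n_0$ such that, for $n\ge2$,
$$\frac{2\ln(2n+1)}{2n+1}\le\sup_Qc_n(Q)\le C\,\frac{\ln n}n,$$
where $Q$ runs over all distributions with log-concave densities. For $n\ge n_0$, every such $Q$ violates (1), and $\varepsilon_n(Q)\le C\ln n/\sqrt n$.

*Proof.* The uniform distribution has $|p_n|\le\sqrt{2n+1}$ on its support, so Lemma 2 gives the first inequality. Since $\ln N=\ln n+u$ and $(1+u)^6e^{-u/2}$ is bounded, the variable in (15) satisfies
$$\frac D{\mu^2}\lesssim\frac{\ln n}n,\qquad\frac D{|\mu|}\lesssim\frac{\ln n}{\sqrt n}.$$
Lemma 1 gives the remaining claims. ∎

Our last example shows that log-concavity cannot be weakened to unimodality. It uses the familiar device of raising one moment by placing a small mass far out.

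**Example 17.** There is a mixture of exponential distributions, with all moments finite, that satisfies (1) in every degree. Its density is decreasing and log-convex on $(0,\infty)$.

Call a distribution $n$-good if $\min_{x\ge0}p_k(x)>-1$ for $1\le k\le n$. This is an open condition on the moments of order at most $2n$. Let $Q_0=\Gamma_1$. Given an $(n-1)$-good mixture $Q_{n-1}$, put
$$Q_n=(1-q)Q_{n-1}+q\,\mathrm{Exp}(R),\qquad q=R^{1/2-2n},$$
where $\mathrm{Exp}(R)$ has mean $R$.

As $R\to\infty$, the moments of order less than $2n$ tend to those of $Q_{n-1}$, while the moment of order $2n$ tends to infinity. So the monic orthogonal polynomial of degree $n$ converges and its norm tends to infinity. Hence $\min_{x\ge0}p_n(x)\to0$, and $Q_n$ is $n$-good for large $R$.

For $1\le k<n$, let $r_k>0$ be such that changing each of the first $2k$ moments of $Q_k$ by at most $r_k$ preserves $k$-goodness. At step $n$, choose $R$ so large that, in addition, $q<2^{-n}$ and the first $2k$ moments change by less than $2^{-n}r_k$ for each such $k$. Then $Q_n$ converges to a mixture $Q$ of exponential distributions. By monotone convergence, the moments of $Q$ are the limits of those of $Q_n$. Thus $Q$ is $n$-good for every $n$, and Lemma 2 gives (1).

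## References

[1] P. Harremoës and C. Vignat, "Lower bounds on information divergence," arXiv:1102.2536, 2011.

[2] P. Harremoës, "Lower bounds on divergence in central limit theorem," *Electronic Notes in Discrete Mathematics*, vol. 21, pp. 309–313, 2005.

[3] P. Harremoës, O. Johnson, and I. Kontoyiannis, "Thinning and information projections," arXiv:1601.04255, 2016.

[4] P. Harremoës and F. Matúš, "Bounds on the information divergence for hypergeometric distributions," *Kybernetika*, vol. 56, pp. 1111–1132, 2020.

[5] P. Harremoës, "Unnormalized measures in information theory," arXiv:2202.02668, 2022.

[6] S. Brazitikos, M. Rapaport, and T. Tkocz, "Hermite–Fisher bounds and stability for min-entropy power inequalities," arXiv:2609.22065, 2026.

[7] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[8] M. Kearns and L. Saul, "Large deviation methods for approximate probabilistic inference," in *Proc. 14th Conference on Uncertainty in Artificial Intelligence*, pp. 311–319, 1998.

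[9] D. Berend and A. Kontorovich, "On the concentration of the missing mass," *Electron. Commun. Probab.*, vol. 18, no. 3, 2013.

[10] G. Szegő, *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

[11] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

[12] E. Levin and D. S. Lubinsky, *Orthogonal Polynomials for Exponential Weights*. Springer, 2001.
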